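# A Dimension-Free Matrix Chernoff Bound for Markov Chains and the Sample Complexity of Co-occurrence Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Chernoff-type bound for sums of rank-one matrices computed from a sliding window over an irreducible finite Markov chain. The bound involves no mixing time, and a multiscale condition on the summands replaces the logarithm of the dimension.

We use it to determine the sample complexity of the co-occurrence matrices behind DeepWalk and word2vec. For every lazy reversible chain and every window size $T$, the trajectory length needed for a $(1\pm\epsilon)$ spectral approximation is $\Theta(T+t_{\rm cov}/\epsilon^2)$, where $t_{\rm cov}$ is the cover time and the constants are universal. Thus the window size enters only additively, and no logarithmic factor is lost on any such chain. The upper bound holds for all irreducible chains, with the cover time of the additive reversibilization.

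## 1 Introduction

Matrix Chernoff bounds control the extreme eigenvalues of sums of random matrices. Garg et al. [8] proved one for walks on regular expanders. Qiu, Wang, Liao, Peng and Tang [17] extended it to aperiodic irreducible chains, and Neeman, Shi and Ward [15] gave Hoeffding and Bernstein forms. These bounds multiply the size of a summand by a relaxation time and by the logarithm of the dimension.

Qiu et al. applied their bound to co-occurrence matrices and asked whether the resulting trajectory length is tight. To find the correct length for each individual chain, we need an inequality that avoids both factors.

Let $P$ be an irreducible chain on a set $V$ of $n\ge2$ states, with stationary distribution $\pi$ and time reversal $P^*$. Let $\Gamma$ be the worst-start expected cover time of $\bar P=(P+P^*)/2$, and let $H$ be its largest commute time. For a reversible chain, $\bar P=P$. Throughout, $C$, $c$ and the constants in $\lesssim$ and $\asymp$ are universal, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

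**Theorem 1 (Dimension-Free Matrix Chernoff Bound).** Let $(X_i)$ be a stationary walk on $P$. Let $m\ge1$, $a:V^{m+1}\to\mathbb R^d$, and $a_i=a(X_i,\dots,X_{i+m})$. Fix $p\ge\max(2,\Gamma/H)$ and $\sigma,\rho>0$. Let $W_0=\mathbb R^d,W_1,W_2,\dots$ be subspaces with $\operatorname{codim}W_k\le e^{2^kp}$, and let $|v|_k$ be the length of the projection of $v$ on $W_k$. Suppose that

$$\mathbb E\Big[\exp\big(2^k|a_0|_k^2/\rho^2\big)\,a_0a_0^\top\Big]\preceq\sigma^2I\qquad\text{for all }k\ge0.\tag{1}$$

Then, with $K=p(H+m\rho^2/\sigma^2)$, for every $N\ge1$,

$$\bigg\|\,\Big\|\sum_{i=0}^{N-1}a_ia_i^\top-N\,\mathbb E a_0a_0^\top\Big\|_{\rm op}\bigg\|_p\lesssim\sigma^2\big(\sqrt{NK}+K\big).$$

By Markov's inequality, a bound of the same order holds with probability $1-e^{-p}$. Taking $W_k=\{0\}$ for $k\ge1$ and $p\ge\log d$ gives the usual dependence on dimension. In our application, better subspaces allow $pH$ to be of order $\Gamma$.

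### 1.1 Applications to Co-occurrence Matrices of Markov Chains

Take a trajectory $X_0,\dots,X_{L-1}$, a window size $T<L$, and weights $\alpha_1,\dots,\alpha_T\ge0$ with sum one. Put $N=L-T$ and $\Pi=\operatorname{diag}(\pi)$. The co-occurrence matrix and its limit are

$$\mathbf C=\frac1N\sum_{i=0}^{N-1}\sum_{r=1}^T\frac{\alpha_r}2\big(\mathbf 1_{X_i}\mathbf 1_{X_{i+r}}^\top+\mathbf 1_{X_{i+r}}\mathbf 1_{X_i}^\top\big),\qquad
\mathbf C_\star=\sum_{r=1}^T\frac{\alpha_r}2\big(\Pi P^r+(\Pi P^r)^\top\big).$$

We call the weights *flat* if they are nonincreasing and $\alpha_1\le2/T$. This includes the uniform weights used for DeepWalk [16, 17] and the triangular weights $\alpha_r\propto T+1-r$ of word2vec.

Qiu et al. obtain $\|\mathbf C-\mathbf C_\star\|_{\rm op}\le\epsilon$ from $O((\tau+T)\log(n(\tau+T))/\epsilon^2)$ steps, where $\tau$ is the mixing time. When $\pi$ is uniform, however, $\|\mathbf C_\star\|_{\rm op}=1/n$, so this guarantee is informative only for $\epsilon<1/n$. We therefore measure relative error. Let $\mathcal L(\mathbf C)=\operatorname{diag}(\mathbf C\mathbf 1)-\mathbf C$ be the Laplacian. We call $\mathbf C$ an **$\epsilon$-approximation** if

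$$(1-\epsilon)\mathcal L(\mathbf C_\star)\preceq\mathcal L(\mathbf C)\preceq(1+\epsilon)\mathcal L(\mathbf C_\star)
\quad\text{and}\quad|(\mathbf C\mathbf 1)_x-\pi_x|\le\epsilon\pi_x\ \text{ for all }x.$$

Such a matrix preserves every cut and every degree of the co-occurrence graph. Since $\mathcal L(\mathbf C_\star)\preceq2\Pi$, it also satisfies

$$\|\Pi^{-1/2}(\mathbf C-\mathbf C_\star)\Pi^{-1/2}\|_{\rm op}\le3\epsilon.\tag{2}$$

**Theorem 2 (Convergence Rate of Co-occurrence Matrices).** Let $P$ be irreducible, let the weights be flat, and let $\epsilon,\delta\in(0,1/2]$. From any initial distribution, $\mathbf C$ is an $\epsilon$-approximation with probability at least $1-\delta$ whenever

$$L\ge C\Big(T+\frac{\Gamma+H\log(1/\delta)}{\epsilon^2}\Big).$$

For arbitrary nonincreasing weights, the same holds with $\log(\log_2(2T)/\delta)$ in place of $\log(1/\delta)$.

Let $L^*(\epsilon)$ be the least $L_0>T$ such that, for every $L\ge L_0$ and every initial state, $\mathbf C$ is an $\epsilon$-approximation with probability at least $0.9$. A chain is *lazy* if $P_{xx}\ge1/2$ for all $x$.

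**Theorem 3 (Tightness for Every Chain).** For every lazy reversible irreducible chain, every $T$, all flat weights and all $\epsilon\in(0,1/2]$,

$$L^*(\epsilon)\asymp T+\Gamma/\epsilon^2 .$$

For reversible chains that are not lazy, $L^*(\epsilon)\gtrsim T+\Gamma$ still holds.

**Previous work.** The closest result is that of [17]. Kloepfer et al. [13] give entrywise additive bounds for many independent walks. Cheng et al. [2] sparsify $\mathbf C_\star$ for a known graph with edge set $E$, using $O(T^2|E|\log n/\epsilon^2)$ steps of independently sampled, reweighted paths. For $T=1$, transition counts are studied by Hsu et al. [10] through the spectral gap, and by Chan, Ding and Li [1] through multiple cover times.

The row sums of $\mathbf C$ are essentially visit frequencies. Winkler and Zuckerman [20] conjectured that, for reversible chains, these become accurate within a constant multiple of the cover time. Ding, Lee and Peres [4] proved this after work of Kahn et al. [11]. Theorem 2 extends that phenomenon from single states to the quadratic form of pairs, uniformly in the window size. It relies on the characterization of the cover time in [4].

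For independent Gaussian rank-one series, van Handel [19, Theorem 7.1] proved a dimension-free bound by chaining. Our proof of Theorem 1 instead uses blocks of doubly exponential dimension, an idea from Latała, van Handel and Youssef [14], together with the trace argument of Hsu, Kakade and Zhang [9]. Splitting time into residue classes follows [3, 17]. The resolvent in Section 4 is used in the manner of Kipnis and Varadhan [12].

**Organization.** Section 2 gives preliminaries. Section 3 outlines the proof of Theorem 1, and Section 4 proves Theorem 2. Section 5 gives examples, and Section 6 concludes. The supplementary material contains all remaining proofs.

## 2 Preliminaries

Write $\langle f,g\rangle=\sum_x\pi_xf(x)g(x)$, with norm $\|\cdot\|_\pi$, and $\operatorname{osc}f=\max f-\min f$. The Dirichlet form $\mathcal E(f)=\langle f,(I-P)f\rangle$ is the same for $P$, $P^*$ and $\bar P$. The commute time of $\bar P$ is the metric

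$$R(x,y)=\max_{f\text{ nonconstant}}\ (f(x)-f(y))^2/\mathcal E(f).$$

Its diameter is $H\le2\Gamma$. Testing with $f=\mathbf 1_x$ gives $1/\pi_x\le H$. The *local time* is

$$\ell_x(N)=\pi_x^{-1}\,\#\{0\le i<N:X_i=x\},\qquad\text{so that }\sum_x\pi_x\ell_x(N)=N.$$

We always assume $p\ge\max(2,\Gamma/H)$, and we write

$$\Delta=\sqrt{NpH}+pH .$$

To pass from tails to moments, we use the following elementary fact. If $\mathbb P(|Y|>bp'/p)\le2e^{-p'}$ for all $p'\ge p$, then $\|Y\|_p\lesssim b$.

For a metric $D$, let $\gamma_q(D)=\inf\max_x\sum_{j\ge0}2^{j/q}\operatorname{diam}_D\mathcal A_j(x)$. The infimum is over nested partitions of $V$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $\mathcal A_j(x)$ is the cell containing $x$.

**Fact 1** ([4, Theorem 1.9] and the majorizing measure theorem). We have $\Gamma\asymp\gamma_2(\sqrt R)^2\asymp(\mathbb E\max_x\eta_x)^2$, where $\eta$ is a centered Gaussian process with $\mathbb E(\eta_x-\eta_y)^2=R(x,y)$.

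In particular, $\gamma_1(R)\le\gamma_2(\sqrt R)^2\lesssim\Gamma$. Also, for each $j$ there is a partition into at most $2^{2^j}$ cells of $R$-diameter $\lesssim2^{-j}\Gamma$.

**Fact 2** ([5, Theorem 3.5]). Let $D_1,D_2$ be metrics such that $\mathbb P(|Y_x-Y_y|\ge\sqrt uD_2(x,y)+uD_1(x,y))\le2e^{-u}$ for all $x\ne y$ and $u\ge0$. Then for $u\ge1$, with probability at least $1-e^{-u}$,

$$\operatorname{osc}Y\lesssim\gamma_2(D_2)+\gamma_1(D_1)+\sqrt u\operatorname{diam}_{D_2}V+u\operatorname{diam}_{D_1}V.$$

We need two estimates on local times, proved in Appendix B.1. Both hold for every initial distribution. The first is a quantitative form of the blanket time bounds of [4, 11].

**Lemma 1.** With probability at least $1-e^{-p}$, we have $\max_x|\ell_x(N)-N|\lesssim\Delta$. Consequently this maximum has $L^p$ norm $\lesssim\Delta$.

**Lemma 2.** Partition $V$ into cells of $R$-diameter at most $r$, where $r>0$. Let $S_m$ be the $L^2(\pi)$ distance from $\ell(m)$ to the functions that are constant on each cell. Then $\mathbb E\exp(S_m^2/(Crm))\le2$.

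## 3 Matrix Chernoff Bounds for Markov Chains

Local times take the place of the spectral gap through the following observation. If $B(x)\succeq0$ for every state $x$, then in any dimension

$$\sum_{i<N}B(X_i)=\sum_x\pi_x\ell_x(N)B(x)\preceq\Big(\max_x\ell_x(N)\Big)\sum_x\pi_xB(x).\tag{3}$$

This controls the compensator in the next lemma, which adapts [9, Theorem 2] to overlapping windows.

**Lemma 3.** Let the walk be stationary, and let $M_i=M(X_i,\dots,X_{i+m})$ be symmetric matrices. For $\theta\in\mathbb R$, put

$$\bar M(x)=\mathbb E[M_0\mid X_0=x],\qquad B(x)=\mathbb E[e^{\theta M_0}-I-\theta M_0\mid X_0=x]\succeq0.$$

Then for $s>0$,

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_{i<N}\big(\theta M_i-\theta\bar M(X_i)-B(X_i)\big)\Big)\ge ms\Big]\le\frac Nm\cdot\frac{\operatorname{tr}\mathbb EB(X_0)}{e^s-1-s}.$$

To prove Theorem 1, we split $\mathbb R^d$ into orthogonal subspaces $E_k\subseteq W_k$. On $E_k$, the squared length of a summand is of order $2^{-k}\rho^2$, while the logarithm of the dimension is $O(2^kp)$. These two effects cancel. We choose the subspaces so that the block between $E_k$ and $E_{k+l}$ gains a further factor of about $2^{-l/2}$, which is summable in $l$. The details are in Appendices B.2 and B.3.

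## 4 Convergence Rate of Co-occurrence Matrices of Markov Chains

Applying Theorem 1 to each lag separately would multiply the sample size by $T$. To avoid this loss, we rewrite the error in terms of time averages, whose squared lengths decrease as their windows grow.

*Proof of Theorem 2.* In the first three steps, the walk is stationary and indexed by $\mathbb Z$, the weights are uniform, and $T\le N$. Define

$$e_r(f)=\tfrac12\mathbb E\big(f(X_r)-f(X_0)\big)^2,\qquad\|f\|_{(T)}^2=\frac1T\sum_{r=1}^Te_r(f),$$

$$\mathcal Q_T(f)=\frac1T\sum_{r=1}^T\sum_{i=0}^{N-1}\big(f(X_{i+r})-f(X_i)\big)^2 .$$

Then $f^\top\mathcal L(\mathbf C)f=\mathcal Q_T(f)/(2N)$, and $f^\top\mathcal L(\mathbf C_\star)f=\|f\|_{(T)}^2=\mathbb E\mathcal Q_T(f)/(2N)$. We work in the Euclidean space of functions modulo constants, with norm $\|\cdot\|_{(T)}$. For a random quadratic form $Z$ on this space, define the seminorm

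$$\operatorname{dev}(Z)=\Big\|\sup_{\|f\|_{(T)}\le1}|Z(f)-\mathbb EZ(f)|\Big\|_p .$$

Our goal is $\operatorname{dev}(\mathcal Q_T)\lesssim\Delta$. Below, $\sum_i$ ranges over $0\le i<N$.

**Step One.** We split $f$ into a slow part $h$ and a fast part $g$:

$$h=(I+T(I-P))^{-1}f,\qquad g=f-h=T(I-P)h .$$

The function $g$ has mean zero. Adding a constant to $f$ changes neither $g$ nor the differences of $h$.

**Claim 1 (Properties of the splitting).**

1. $e_s(f)\le6\lceil s/T\rceil^2\|f\|_{(T)}^2$ for all $s\ge0$.
2. $\|g\|_\pi^2+T\mathcal E(h)\lesssim\|f\|_{(T)}^2$. Hence $\operatorname{osc}h\lesssim\sqrt{H/T}\,\|f\|_{(T)}$.
3. $e_s(h)\lesssim(s/T)\|f\|_{(T)}^2$ for $s\le T$.

The proof is in Appendix A.1.

**Step Two.** Write $g_i=g(X_i)$ and $h_i=h(X_i)$. For $1\le s\le T$, a *basic feature of length $s$* is one of the following random linear functionals of $f$:

$$\frac1s\sum_{j=t}^{t+s-1}g_j\qquad\text{or}\qquad\sqrt{T/s}\,(h_{t+s}-h_t).$$

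Its *support* is $[t,t+s-1]$ or $[t,t+s]$, respectively. For a feature $a$, let $a_i$ be its shift by time $i$, and let $|a|$ be its norm as a functional.

**Claim 2 (Properties of basic features).**

1. A basic feature $a$ of length $s$ satisfies $\big\||a|\big\|_{2p}\lesssim\sqrt{pH/s}$ and $\operatorname{dev}(\sum_ia_i^2)\lesssim\Delta$.
2. Let $a,b$ be basic features of lengths at least $s$, supported in $[-m,0]$ and $[0,m]$ respectively, where $m\ge s$. Then $\operatorname{dev}(\sum_ia_ib_i)\lesssim\sqrt{m/s}\,\Delta$.

This is where Theorem 1 enters. The proof is in Appendix A.2.

**Step Three.** Set

$$w_i^{1}=\frac1T\sum_{r=1}^Tg_{i+r},\qquad w_i^{2}=\frac1T\sum_{r=1}^T(h_{i+r}-h_i),\qquad w_i^{3}=\frac1T\sum_{r=1}^T(h_{i-r}-h_i).$$

Expanding the squares gives

$$\mathcal Q_T=\frac1T\sum_{r=1}^T\sum_i\big[g_i^2+g_{i+r}^2+(h_{i+r}-h_i)^2\big]-2\sum_ig_i(w_i^1+w_i^2+w_i^3)+\mathcal R.\tag{4}$$

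The remainder $\mathcal R$ comes from moving the range of $\sum_jg_j(h_{j-r}-h_j)$ from $[r,N+r)$ to $[0,N)$. For each $r$, this changes at most $2T$ terms, with distinct indices in $[0,2N)$. By Cauchy–Schwarz and Claim 1,

$$|\mathcal R(f)|\lesssim\Big(\sum_{0\le j<2N}g_j^2\Big)^{1/2}\sqrt T\operatorname{osc}h\lesssim\Big(H\max_x\ell_x(2N)\Big)^{1/2}\|f\|_{(T)}^2.$$

Lemma 1 now gives $\operatorname{dev}(\mathcal R)\lesssim\Delta$.

Next, $\sum_ig_i^2-N\|g\|_\pi^2=\langle g^2,\ell(N)-N\rangle$. So Lemma 1 and stationarity bound the deviations of $\sum_ig_i^2$ and $\sum_ig_{i+r}^2$ by $C\Delta$. Claim 2(1) does the same for $\sum_i(h_{i+r}-h_i)^2$.

It remains to bound $\operatorname{dev}(\sum_ig_iw_i)$. Let $w$ be $w^1$ or $w^2$. The case of $w^3$ is the mirror image in time of the case of $w^2$.

Let $A$ range over powers of two, and let $A_*$ be the largest one with $A_*\le T$. Define the backward averages $a_i^A=A^{-1}\sum_{j=0}^{A-1}g_{i-j}$. Since $a_i^1=g_i$ and $a_i^{2A}=(a_i^A+a_{i-A}^A)/2$, we have

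$$g_i=a_i^{A_*}+\frac12\sum_{A<A_*}(a_i^A-a_{i-A}^A).$$

Summation by parts gives

$$\sum_ig_iw_i=\sum_ia_i^{A_*}w_i-\frac12\sum_{A<A_*}\Big[\sum_ia_i^A(w_{i+A}-w_i)+\mathcal R_A\Big],\tag{5}$$

where $\mathcal R_A$ is a signed sum of $2A$ products $a_j^Aw_{j+A}$. We bound the three kinds of term in turn.

*The first sum.* The feature $w^1$ is basic of length $T$. The feature $w^2$ is an average over $r$ of $\sqrt{r/T}$ times a basic feature of length $r$. In both cases Claim 2(2), with $m=T$, bounds the deviation by $C\Delta$.

*The remainders.* Claims 1 and 2(1) give $\big\||w_j|\big\|_{2p}\lesssim\sqrt{pH/T}$. Therefore

$$\operatorname{dev}(\mathcal R_A)\lesssim A\sqrt{pH/A}\sqrt{pH/T}\le\sqrt{A/T}\,\Delta.$$

*The increments.* Direct cancellation gives

$$w^1_{i+A}-w^1_i=\frac AT\Big(\frac1A\sum_{j=1}^Ag_{i+T+j}-\frac1A\sum_{j=1}^Ag_{i+j}\Big),$$

$$w^2_{i+A}-w^2_i=\frac AT\cdot\frac1A\sum_{j=1}^A(h_{i+T+j}-h_{i+j})-(h_{i+A}-h_i).$$

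The terms with coefficient $A/T$ involve basic features of length at least $A$, supported in $[i,i+2T]$. By Claim 2(2), they contribute $\lesssim(A/T)\sqrt{T/A}\,\Delta$. The last term is $\sqrt{A/T}$ times a basic feature of length $A$, supported in $[i,i+A]$. Claim 2(2) applies to it with $m=s=A$, so it contributes $\lesssim\sqrt{A/T}\,\Delta$.

Each bracket in (5) thus has deviation $\lesssim\sqrt{A/T}\,\Delta$. These bounds form a geometric series, and (4) yields

$$\operatorname{dev}(\mathcal Q_T)\lesssim\Delta.\tag{6}$$

**Step Four.** We now allow general weights. Put $\alpha_{T+1}=0$ and $\beta_t=t(\alpha_t-\alpha_{t+1})$. The $\beta_t$ are nonnegative and sum to one, and

$$2Nf^\top\mathcal L(\mathbf C)f=\sum_t\beta_t\mathcal Q_t(f),\qquad f^\top\mathcal L(\mathbf C_\star)f=\sum_t\beta_t\|f\|_{(t)}^2.$$

Let $Y_t=\sup_f|\mathcal Q_t(f)/\mathbb E\mathcal Q_t(f)-1|$. By (6), $\|Y_t\|_p\lesssim\Delta/N$. Claim 1(1) shows that $\|f\|_{(t)}\lesssim\|f\|_{(t')}$ whenever $t\le4t'$.

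For flat weights, $\sum_t\beta_t/t=\alpha_1\le2/T$, so at least half of the mass of $\beta$ lies on $t\ge T/4$. Hence $\sum_t\beta_t\|f\|_{(t)}^2\asymp\|f\|_{(T)}^2$. The relative error of the Laplacian is then $\lesssim\sum_t\beta_tY_t$, which has $L^p$ norm $\lesssim\Delta/N$.

For other nonincreasing weights, divide the values of $t$ into $J\le\log_2(2T)$ dyadic ranges. The norms within one range are comparable. So the relative error is at most a constant times the largest of the $\beta$-averages of $Y_t$ over these ranges. Its $L^p$ norm is $\lesssim J^{1/p}\Delta/N$, which is $\lesssim\Delta/N$ when $p\ge\log J$.

The quantity $N(\mathbf C\mathbf 1)_x/\pi_x$ is a convex combination of local times over intervals of length $N$. By Lemma 1, the largest relative error of the row sums also has $L^p$ norm $\lesssim\Delta/N$. Markov's inequality therefore bounds both errors by $C\Delta/N$ with probability $1-e^{-p}$.

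Finally, fix an initial state $z$. We realize the walk from $z$ as the stationary walk after its first visit $\nu\ge0$ to $z$. By Lemma 1, $\nu\le s:=\lceil CpH\rceil$ with probability $1-e^{-p}$. On that event,

$$[s,N)\subseteq[\nu,\nu+N)\subseteq[0,N+s).$$

Each window adds a nonnegative amount to the Laplacian form and to every row sum. So the sums over the middle range lie between those over the two outer ranges.

Take $p=\max(2,\Gamma/H)+\log(3/\delta)$, adding $\log J$ for weights that are not flat. The hypothesis on $L$ gives $N-s\ge T$ and $s\le\epsilon N/4$. It also makes the errors on each outer range at most $\epsilon/2$, with probability $1-e^{-p}$. Thus $\mathbf C$ is an $\epsilon$-approximation except with probability $3e^{-p}\le\delta$. ∎

Theorem 2 gives uniform convergence of the softmax DeepWalk objective

$$\operatorname{loss}(\mathbf C;u,v)=-\sum_{x,y}\mathbf C_{xy}\log\frac{\exp(u_x^\top v_y)}{\sum_z\exp(u_x^\top v_z)}.$$

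**Corollary 1.** On the event of Theorem 2, $|\operatorname{loss}(\mathbf C;u,v)-\operatorname{loss}(\mathbf C_\star;u,v)|\le4\epsilon B$ for every $B$ and all embeddings with $|u_x|^2,|v_y|^2\le B$, in every dimension.

*Proof.* By (2), the bilinear term changes by at most $3\epsilon B$. Both matrices have total mass one, and each log-normalizer is within $B$ of $\log n$. So the remaining term changes by at most $\epsilon B$. ∎

## 5 Examples

**Expanders, cycles and barbell graphs.** For lazy simple random walks, Theorem 3 and standard cover times give the following.

| Graph | Order of $L^*(\epsilon)$ |
|---|---|
| Regular expander | $T+n\log n/\epsilon^2$ |
| Cycle | $T+n^2/\epsilon^2$ |
| Two $k$-cliques joined by an edge | $T+k^2/\epsilon^2$ |
| Two $k$-cliques joined by a path of length $k$ | $T+k^3/\epsilon^2$ |

In the first two rows, the bound of [17] needs order $(\tau+T)n^2\log(n(\tau+T))/\epsilon^2$ steps to certify the weaker statement (2).

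**Other estimators.** For constant $\epsilon$, a different estimator cannot improve on the order $\Gamma$, in the following local sense. Given a reversible $P$, let $P_\theta=I-\operatorname{diag}(\theta)(I-P)$, with $\theta$ uniform on $\{1/16,1\}^V$. These chains are slowed copies of $P$. Their cover times lie in $[\Gamma,16\Gamma]$, and $\pi_\theta(x)\propto\pi_x/\theta_x$.

If $L<\Gamma/2$, then from some start $z$ the trajectory misses a state with probability more than $1/2$. For a missed state $x$, the coordinate $\theta_x$ is still uniform given the trajectory and the other coordinates. The two possible values of $\pi_\theta(x)/\pi_\theta(z)$ differ by a factor $16$. A $\frac12$-approximation determines this ratio within a factor $3$, so it is consistent with at most one of them. Hence every estimator fails with probability more than $1/4$ on some $P_\theta$.

**A directed cycle with rare jumps.** For nonreversible chains, $\Gamma$ cannot be replaced by the cover time of $P$. On an even cycle, move one step clockwise with probability $1-n^{-2}$, and otherwise jump to a uniform state. The cover time is $O(n)$.

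Take $T=1$, and let $f$ be the distance to a fixed vertex along the undirected cycle. Then $e_1(f)=\frac12+\frac1{48}+o(1)$. If $L=o(n^2)$, there is no jump with high probability, and in that case $f^\top\mathcal L(\mathbf C)f=\frac12$.

## 6 Conclusion and Future Work

For lazy reversible chains and the standard windows, the cover time determines the sample complexity of the co-occurrence matrix up to universal constants. The window size contributes only the additive term $T$. Our results leave the following questions open.

- Does the same rate hold for a single long lag? Our summation by parts needs weights that vary slowly, whereas the additive bound of [17] allows arbitrary signed weights.
- What is the exact sample complexity of each nonreversible chain? Theorem 2 gives only an upper bound in that case.
- How long must the walk be for the entrywise logarithm of $\mathbf C$ to give accurate embeddings? A spectral approximation does not give relative accuracy for individual entries.

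# Supplementary Material

## A Convergence Rate of Co-occurrence Matrices

### A.1 Proof of Claim 1

**Part 1.** For $1\le r,s\le T$, stationarity gives $e_s\le2e_r+2e_{|s-r|}$. Average over $r$. Each value of $|s-r|$ occurs at most twice, so $e_s\le6\|f\|_{(T)}^2$. Larger $s$ follow from the subadditivity of $s\mapsto\sqrt{e_s}$.

**Part 2.** We have $h=\sum_{s\ge0}q_sP^sf$, where $q_s=\frac1{T+1}(\frac T{T+1})^s$. This distribution has mean $T$ and second moment at most $3T^2$. Since $e_s(f)=\langle f,(I-P^s)f\rangle$, Part 1 gives

$$\|g\|_\pi^2+T\mathcal E(h)=\langle g+h,g\rangle=\sum_sq_se_s(f)\le36\|f\|_{(T)}^2.$$

The definition of $R$ gives $(\operatorname{osc}h)^2\le H\mathcal E(h)$.

**Part 3.** Write

$$h_s-h_0=\sum_{j=1}^s\big(h(X_j)-Ph(X_{j-1})\big)-\frac1T\sum_{j=0}^{s-1}g_j.$$

The terms of the first sum are martingale differences, each with second moment at most $2\mathcal E(h)$. Thus $e_s(h)\le2s\mathcal E(h)+(s/T)^2\|g\|_\pi^2$, and Part 2 applies. ∎

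### A.2 Proof of Claim 2

**The subspaces.** Let $\mathcal P_0=\{V\}$. For $k\ge1$, apply Fact 1 with $j=\lfloor\log_2(2^kp)\rfloor$. This gives a partition $\mathcal P_k$ with at most $2^{2^kp}$ cells, each of diameter $\lesssim\Gamma/(2^kp)\le2^{-k}H$. Choose one representative in each cell.

Let $W_k$ consist of those $f$ for which $g$ has $\pi$-mean zero on every cell of $\mathcal P_k$ and $h$ takes the same value at all representatives. Then $W_0$ is the whole space. For $k\ge1$, we have $\operatorname{codim}W_k\le2\cdot2^{2^kp}\le e^{2^kp}$.

For a basic feature $a$ of length $s$, put $\zeta_k(a)=2^k|a|_k^2\,s/(C_0H)$. We show that, for a large enough constant $C_0$, every $k$ and every time $t$,

$$\mathbb E[e^{\zeta_k(a)}\mid X_t]\le4,\qquad\mathbb E[e^{\zeta_k(a)}a(f)^2]\lesssim\|f\|_{(T)}^2.\tag{7}$$

*Differences of $h$.* Let $f\in W_k$. Comparing each state with its representative gives

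$$(\operatorname{osc}h)^2\lesssim2^{-k}H\mathcal E(h)\lesssim2^{-k}(H/T)\|f\|_{(T)}^2.$$

Hence $\zeta_k(a)\le1$, and (7) follows from Claim 1(3).

*Averages of $g$.* Here $a(f)=\langle g,\ell\rangle/s$, where $\ell$ is the local time over the support. For $f\in W_k$, the function $g$ is orthogonal to all functions that are constant on the cells of $\mathcal P_k$. So $|a|_k\lesssim S/s$, where $S$ is the distance from $\ell$ to those functions.

Split the support into the times at least $t$ and the times before $t$, and let $S_+$ and $S_-$ be the corresponding distances. Then $S^2\le2S_+^2+2S_-^2$. Given $X_t$, the two parts are independent. One is a walk on $P$, and the other, read backwards, is a walk on $P^*$. These chains have the same metric $R$, so Lemma 2 applies to both and gives the first bound in (7).

For the second bound, use $a(f)^2\le s^{-1}\sum_jg(X_j)^2$ and condition the $j$-th term on $X_j$. This gives $\mathbb E[e^{\zeta_k(a)}a(f)^2]\le4\|g\|_\pi^2$.

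**Part 1.** The moment bound follows from (7) with $k=0$. Also, (7) verifies (1) with $\sigma\asymp1$ and $\rho^2=C_0H/s$. Apply Theorem 1 with $m=s$, so that $K\asymp pH$.

**Part 2.** With $\rho^2=2C_0H/s$, we have $2^k|a\pm b|_k^2/\rho^2\le\zeta_k(a)+\zeta_k(b)$. The features $a$ and $b$ are independent given $X_0$. So (7) verifies (1) for $a\pm b$, with $\sigma\asymp1$. Theorem 1, with window $2m$, and the identity $4ab=(a+b)^2-(a-b)^2$ give

$$\operatorname{dev}\Big(\sum_ia_ib_i\Big)\lesssim\sqrt{m/s}\sqrt{NpH}+(m/s)pH.$$

Part 1 and $2|ab|\le a^2+b^2$ bound the same deviation by $C(N+pH)$. The two estimates together prove the claim, because

$$\min\{(m/s)pH,\ N+pH\}\le\sqrt{(m/s)\,pH\,(N+pH)}\le\sqrt{m/s}\,\Delta.\qquad∎$$

## B Matrix Chernoff Bounds for Markov Chains

### B.1 Local Times

Fix $x\ne y$, and put $\varphi=\mathbf 1_x/\pi_x-\mathbf 1_y/\pi_y$. This function has mean zero, so $(I-P)\psi=\varphi$ has a solution. Let $\kappa=\mathcal E(\psi)=\psi(x)-\psi(y)$. The definition of $R$ gives $\kappa^2\le R(x,y)\kappa$. Since $\psi$ is harmonic outside $\{x,y\}$, the maximum principle yields

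$$\operatorname{osc}\psi=\mathcal E(\psi)=\kappa\le R(x,y).\tag{8}$$

*Proof of Lemma 1.* We have

$$\ell_x(j)-\ell_y(j)=\psi(X_0)-\psi(X_j)+\sum_{i=1}^j\big(\psi(X_i)-P\psi(X_{i-1})\big).$$

The sum is a martingale with increments bounded by $\kappa$. Its conditional variance $v(z)$ at state $z$ satisfies $\sum_z\pi_zv(z)\le2\mathcal E(\psi)$. So its predictable variation at time $j$ is at most $2\kappa\max_z\ell_z(j)$.

Let $\Lambda=C_1(N+pH)$. Let $\nu$ be the minimum of $N$ and the first $j$ with $\max_z\ell_z(j)>\Lambda$. Since $1/\pi_z\le H$, we have $\max_z\ell_z(\nu)\le2\Lambda$.

Freedman's inequality [7] says that a martingale with increments bounded by $\kappa$ and predictable variation at most $v$ exceeds $\sqrt{2vu}+\kappa u$ in absolute value with probability at most $2e^{-u}$. Hence

$$\mathbb P\Big(|\ell_x(\nu)-\ell_y(\nu)|\ge\sqrt{8\Lambda R(x,y)u}+3R(x,y)u\Big)\le2e^{-u}.$$

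Here the term $\psi(X_0)-\psi(X_\nu)$ is absorbed for $u\ge\log2$, and the bound is trivial for smaller $u$.

By Facts 1 and 2, with probability $1-e^{-p}$ we have $\operatorname{osc}\ell(\nu)\le C\sqrt{\Lambda pH}$, where $C$ does not depend on $C_1$. On this event, $\max_z\ell_z(\nu)\le N+C\sqrt{\Lambda pH}<\Lambda$ if $C_1$ is large. This forces $\nu=N$. Since $\ell(N)$ has mean $N$, the lemma follows. ∎

The next lemma is the standard Ottaviani argument.

**Lemma 4.** Let $S_j$ be a seminorm of $\ell(j)$. Suppose that $S_1\le b$ always, and that $\mathbb P_z(S_j>b)\le1/8$ for all $z$ and all $j\le m$. Then $\mathbb P_z(\max_{j\le m}S_j>3kb)\le7^{-k}$ for all $z$ and all integers $k\ge0$.

*Proof.* Let $\nu$ be the first time with $S_\nu>2b$. Given the path up to a time $\nu\le m$, the increment from $\nu$ to $m$ has seminorm at most $b$ with probability at least $7/8$. In that case $S_m>b$. Thus $\mathbb P_z(\nu\le m)\le1/7$. Since $S_\nu\le3b$, restarting at $\nu$ proves the result by induction. ∎

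*Proof of Lemma 2.* Let $x,y$ lie in the same cell. By the Markov property and (8),

$$\mathbb E(\ell_x(j)-\ell_y(j))^2\le2\sum_{i<j}\mathbb E\big[\varphi(X_i)\,(\psi-P^{j-i}\psi)(X_i)\big]\le2r\,\mathbb E[\ell_x(j)+\ell_y(j)].$$

Summing over cells $U$ gives

$$\mathbb ES_j^2=\sum_U\frac1{2\pi(U)}\sum_{x,y\in U}\pi_x\pi_y\,\mathbb E(\ell_x(j)-\ell_y(j))^2\le2rj.$$

Since $S_1$ is determined by the initial state, we also have $S_1\le\sqrt{2r}$. Lemma 4, with $b=4\sqrt{rj}$, now gives a constant $C_2\ge1$ such that $\mathbb E_z\exp(S_j/(C_2\sqrt{rj}))\le e$ for all $z$ and $j$.

For an integer $1\le k\le m$, split the $m$ steps into $k$ intervals of length at most $2m/k$. Subadditivity and the Markov property give

$$\mathbb E\exp\big(S_m/(C_2\sqrt{2rm/k})\big)\le e^k.$$

Hence $\mathbb P(S_m^2>8C_2^2rmk)\le e^{-k}$. This also holds for $k>m$, because $S_m^2\le2rm^2$. Integrating the tail proves the lemma. ∎

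### B.2 Proof of Lemma 3

Let the matrices be $d\times d$. For each residue $c$ modulo $m$, put

$$Y_c=\sum_{i<N,\ i\equiv c}\big(\theta M_i-\theta\bar M(X_i)-B(X_i)\big).$$

The terms of $Y_c$ preceding index $i$ are determined by $X_0,\dots,X_i$. Moreover,

$$\log\mathbb E[e^{\theta M_i}\mid X_0,\dots,X_i]\preceq\theta\bar M(X_i)+B(X_i).$$

Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{J+M}\le\operatorname{tr}\exp(J+\log\mathbb Ee^M)$ for fixed symmetric $J$ and random symmetric $M$; see [18]. Applying this conditionally, one term at a time, shows that $\mathbb E\operatorname{tr}e^{Y_c}\le d$.

Let $Y=m^{-1}\sum_cY_c$. The trace exponential is convex, so $\mathbb E\operatorname{tr}e^Y\le d$. Therefore

$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y=(N/m)\operatorname{tr}\mathbb EB(X_0).$$

The function $e^y-1-y$ is nonnegative, and it increases on $[0,\infty)$. Markov's inequality completes the proof. ∎

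### B.3 Proof of Theorem 1

By scaling, assume $\sigma=1$. Write $a=a_0$ and $F(x)=\mathbb E[aa^\top\mid X_0=x]$. By (1), $\sum_x\pi_xF(x)\preceq I$. On the event of Lemma 1, the identity in (3) gives

$$\Big\|\sum_{i<N}F(X_i)-N\mathbb Eaa^\top\Big\|_{\rm op}\le\max_x|\ell_x(N)-N|\lesssim\Delta.$$

On the same event, $\max_x\ell_x(N)\le\Lambda:=C(N+K)$, where we take $C\ge4$. It remains to bound

$$Z=\sum_{i<N}\big(a_ia_i^\top-F(X_i)\big).$$

Put $\zeta_k=2^k|a|_k^2/\rho^2$ and $\omega_{kj}=e^{(\zeta_k+\zeta_j)/4}$. Since $\zeta\le e^{\zeta/2}$, convexity gives $\omega_{kj}\zeta_j\le\frac14e^{\zeta_k}+\frac34e^{\zeta_j}$. So (1) implies

$$\mathbb E[\omega_{kj}\zeta_j\,aa^\top]\preceq I\qquad\text{for all }k,j.\tag{9}$$

**The decomposition.** We may replace $W_j$ by $\{0\}$ whenever $j\ge1$ and $e^{2^jp}\ge d$. We construct subspaces $\mathbb R^d=U_0\supseteq U_1\supseteq\cdots$ with $U_j\subseteq W_j$. Let $E_k$ be the orthogonal complement of $U_{k+1}$ in $U_k$, and let $Q_k$ be the projection on $E_k$.

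Suppose that $U_0,\dots,U_{j-1}$ are defined. Let $a^{(j)}$ be the projection of $a$ on $W_j$. For $k\le j-2$, set

$$\Phi_{kj}=\mathbb E\big[\omega_{kj}|Q_ka|^2a^{(j)}a^{(j)\top}\big].$$

By (9), $\operatorname{tr}\Phi_{kj}\le2^{-j}\rho^2\dim E_k$. Hence at most $\dim E_k$ eigenvalues of $\Phi_{kj}$ exceed $2^{-j}\rho^2$. Let $U_j$ consist of the vectors in $U_{j-1}\cap W_j$ that are orthogonal to the corresponding eigenvectors, for all $k\le j-2$.

The codimensions satisfy $\operatorname{codim}U_j\le2\operatorname{codim}U_{j-1}+e^{2^jp}$. Since $p\ge2$, induction gives $\operatorname{codim}U_j\le2e^{2^jp}$. The construction terminates, with

$$\mathbb R^d=\bigoplus_kE_k,\qquad E_k\subseteq W_k,\qquad\dim E_k\le2e^{2^{k+1}p}.$$

**One block.** Fix $j=k+l$ with $l\ge0$, and put $u=Q_ka$ and $v=Q_ja$. Let $M=uu^\top$ if $l=0$, and $M=uv^\top+vu^\top$ otherwise. In both cases,

$$\|M\|_{\rm op}=|u||v|,\qquad M^2\preceq|v|^2uu^\top+|u|^2vv^\top.$$

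By (9), $\mathbb E[\omega_{kj}|v|^2uu^\top]\preceq2^{-j}\rho^2Q_k$. The matrix $\mathbb E[\omega_{kj}|u|^2vv^\top]$ has the same trace as this one. It is at most $2^{-k}\rho^2Q_j$ by (9), which we use when $l\le1$. When $l\ge2$, it equals $Q_j\Phi_{kj}Q_j\preceq2^{-j}\rho^2Q_j$, by the choice of $U_j$. In all cases,

$$\mathbb E[\omega_{kj}M^2]\preceq2^{1-j}\rho^2I,\qquad\operatorname{tr}\mathbb E[\omega_{kj}M^2]\le2^{1-j}\rho^2\dim E_k.$$

Take $\theta=\pm2^{(k+j)/2}\rho^{-1}\sqrt{mp/\Lambda}$. Since $\Lambda\ge4mp\rho^2$,

$$|\theta|\,\|M\|_{\rm op}\le\tfrac12\sqrt{\zeta_k\zeta_j}\le\log\omega_{kj}.$$

Now use $e^y-1-y\le\frac12y^2e^{|y|}$. The compensator of Lemma 3 satisfies

$$\mathbb EB(X_0)\preceq\frac{2^kmp}\Lambda I,\qquad\operatorname{tr}\mathbb EB(X_0)\le\frac{2^kmp}\Lambda\dim E_k.$$

Apply Lemma 3 with $s=2^{k+3}p+l$, for both signs of $\theta$. Each exceptional event has probability at most $4\cdot2^kp\,e^{-6\cdot2^kp-l}$. Outside these events, and on the event of Lemma 1, inequality (3) gives

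$$\|Q_kZQ_{k+l}\|_{\rm op}\le\frac{ms+2^kmp}{|\theta|}\le(9+l)\,2^{-l/2}\rho\sqrt{mp\Lambda}.$$

**Summing the blocks.** The exceptional probabilities sum, over $k$, $l$ and both signs, to at most $e^{-p}$. For fixed $l$, the operators $Q_kZQ_{k+l}$ act on orthogonal subspaces and have orthogonal ranges. The norm of their sum is therefore the largest of their norms. With probability at least $1-2e^{-p}$,

$$\|Z\|_{\rm op}\le2\sum_{l\ge0}(9+l)2^{-l/2}\rho\sqrt{mp\Lambda}\lesssim\sqrt{K(N+K)}.$$

On the same event, the full deviation is $\lesssim\sqrt{NK}+K$. The hypotheses remain valid when $p$ is replaced by any $p'\ge p$. The passage from tails to moments in Section 2 completes the proof. ∎

## C Proof of Theorem 3

The upper bound follows from Theorem 2 and $H\le2\Gamma$.

For the lower bound, an $\epsilon$-approximation has positive row sums, so the walk must have visited every state. If this happens within $L$ steps with probability $0.9$ from every start, then $\Gamma\le L/0.9$. Thus $L^*\gtrsim T+\Gamma$ for every reversible chain.

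Now let $P$ be lazy, and put $N_0=\lfloor c_0\Gamma/\epsilon^2\rfloor$ for a small constant $c_0$. We may assume $N_0\ge C_3(T+\Gamma)$ for a large constant $C_3$, since otherwise the preceding bound suffices.

**Fluctuations in continuous time.** Let $(Y_i)$ be a walk on the reversible chain $2P-I$, started at a state $o$. Its commute metric is $R/2$. Hold $Y_i$ for an independent time $\xi_i\sim\operatorname{Exp}(1)$. With $v_i=\mathbf 1_{Y_i}/\pi_{Y_i}$, the local time after $j$ holdings is

$$\lambda(j)=\sum_{i<j}\xi_iv_i.$$

Let $\lambda^\circ$ be the local time field at the instant when the local time at $o$ reaches $N_0$. The generalized second Ray–Knight theorem ([6]; see [4, Theorem 1.14]) states that

$$\lambda^\circ+\tfrac12\eta^2\ \overset{d}{=}\ \tfrac12\big(\eta+\sqrt{2N_0}\big)^2.$$

Here $\eta$ is a centered Gaussian field, independent of the walk, with $\eta_o=0$ and $\mathbb E(\eta_x-\eta_y)^2=R(x,y)/2$. By Fact 1 and the equivalence of Gaussian moments,

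$$\mathbb E\operatorname{osc}\lambda^\circ\ge\sqrt{2N_0}\,\mathbb E\operatorname{osc}\eta-\mathbb E\max_x\eta_x^2\ge c\sqrt{N_0\Gamma}-C\Gamma.$$

Let $J$ be the first $j$ with $\lambda_o(j)>N_0$. Then $\lambda(J)-\lambda^\circ$ is supported at $o$, where it has mean $1/\pi_o\le H$. The Ray–Knight identity gives $\mathbb E\lambda_x^\circ=N_0$, so Wald's identity gives $\mathbb EJ=N_0+1$.

Cut the walk into blocks of $N_0$ holdings. The expected number of blocks begun before $J$ is at most $3$. The Markov property at the start of each block gives

$$3\max_z\mathbb E_z\max_{j\le N_0}\operatorname{osc}\lambda(j)\ge\mathbb E\operatorname{osc}\lambda(J)\gtrsim\sqrt{N_0\Gamma}.\tag{10}$$

**Passage to discrete time.** The variables $G_i=\lceil\xi_i/\log2\rceil$ are geometric with mean $2$. Holding $Y_i$ for $G_i$ steps produces a walk on $P$. Condition on $Y$, and define a seminorm on sequences by

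$$\Psi(s)=\max_{j\le N_0}\operatorname{osc}\sum_{i<j}s_iv_i.$$

Let $U_i=G_i-\xi_i/\log2\in[0,1)$, let $\varsigma$ be a sequence of independent signs, and let $G'$ be an independent copy of $G$. Symmetrization and the contraction principle give

$$\mathbb E\Psi(U)\le\Psi(\mathbf 1)+\mathbb E\Psi(\varsigma).$$

Jensen's inequality gives

$$2\Psi(\mathbf 1)\le\mathbb E\Psi(G),\qquad\mathbb E|G_0-G_0'|\cdot\mathbb E\Psi(\varsigma)\le\mathbb E\Psi(G-G')\le2\mathbb E\Psi(G).$$

Since $\xi=(G-U)\log2$, it follows that $\mathbb E\Psi(\xi)\lesssim\mathbb E\Psi(G)$.

The quantity $\Psi(G)$ is at most the maximum of $\operatorname{osc}\ell(t)$ up to time $\sum_{i<N_0}G_i$. This time has mean $2N_0$, and it is a stopping time for the lazy walk together with its holding coins. Using the block argument again, we obtain from (10) a constant $c_1>0$ with

$$\max_z\mathbb E_z\max_{t\le N_0}\operatorname{osc}\ell(t)\ge4b,\qquad b:=c_1\sqrt{N_0\Gamma}.$$

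**A fixed time.** For large $C_3$, we have $\operatorname{osc}\ell(1)\le H\le b$. If the other hypothesis of Lemma 4 held with $m=N_0$, the last expectation would be at most $3b\sum_{k\ge0}7^{-k}<4b$. Hence there are a state $z$ and a time $N\le N_0$ with

$$\mathbb P_z(\operatorname{osc}\ell(N)>b)>1/8.$$

Lemma 1, with $p=\max(3,\Gamma/H)$, then forces $b\lesssim\sqrt{N\Gamma}+\Gamma$. Thus $N\gtrsim N_0$.

Run the walk from $z$ with $L=N+T$. Then

$$\frac{N(\mathbf C\mathbf 1)_x}{\pi_x}-\ell_x(N)=\frac12\sum_{r=1}^T\alpha_r\big(\ell_x(N+r)-\ell_x(N)-\ell_x(r)\big).$$

By Lemma 1, the oscillation of the right side has mean $\lesssim\sqrt{T\Gamma}+\Gamma$. For large $C_3$, it exceeds $b/2$ with probability at most $1/40$. So, with probability more than $1/10$,

$$\operatorname{osc}_x\frac{(\mathbf C\mathbf 1)_x}{\pi_x}>\frac b{2N_0}\ge\frac{c_1\epsilon}{2\sqrt{c_0}}>2\epsilon,$$

provided that $c_0<c_1^2/16$. On this event, $\mathbf C$ is not an $\epsilon$-approximation. Therefore $L^*(\epsilon)>N\gtrsim\Gamma/\epsilon^2$. ∎
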